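# How Much Entanglement Guarantees the Average Payoff in Quantum Games?

Claude

*Autonomous unpublished manuscript*

**Introduction.**

In the model of Eisert, Wilkens and Lewenstein ([EW], [EWL]), a referee hands each of two players one half of an entangled state. The players apply unitary operators, and a measurement then selects an outcome of an ordinary game. Landsburg [L] studied the mixed-strategy equilibria of this model for two-by-two games at maximal entanglement. He proved that every equilibrium gives each player at least the average of his possible payoffs. Consequently the value of every zero-sum game is exactly that average ([L], 4.1 and 4.1A).

This paper asks how far the hypothesis of maximal entanglement can be weakened. We consider $n$-by-$n$ games with payoffs in $[0,1]$, played with $n$-level particles. The *bias* of a protocol is the largest amount by which the average-payoff guarantee can fail. We prove the following.

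1) For the exact guarantee, the hypothesis cannot be weakened at all: the bias is zero only at maximal entanglement.

2) Let $\varepsilon$ be small and $n\ge\varepsilon^{-3}$. Every protocol with bias at most $\varepsilon$ has Schmidt rank $\Omega(\varepsilon^{-2})$ and entanglement entropy $\Omega\big(\log n/(n\varepsilon^2)\big)$.

3) A single protocol attains both bounds up to constant factors, provided $n\ge C\varepsilon^{-3}$ and $n$ is a multiple of a suitable prime of order $\varepsilon^{-2}$.

So the exact guarantee costs $\log n$ ebits, while the guarantee with any fixed error costs an amount that *tends to zero* as the game grows. Removing the divisibility condition costs at most a factor $\log^3n$, in the bounds and in the threshold for $n$.

The random strategies behind the maximally entangled case go back to [EW] and [BH]. The model was extended to $n$ strategies in [B], and Landsburg's classification was revisited in [BK]. For two-by-two games, [FU] proves that mixed equilibria exist at every degree of entanglement, and observes that Landsburg's quaternionic method requires the maximal degree. I know of no earlier bound on the entanglement that the guarantee itself requires. The exponent in $\varepsilon^{-2}$ has a classical counterpart in the lower bound of [RT] for randomness extractors.

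Section 1 sets up the model and Section 2 collects the tools. Section 3 states and proves the main theorem (3.1). Section 4 treats protocols whose classical moves commute, and returns to Landsburg's question about opting out.

## 1. The Eisert–Wilkens–Lewenstein Model with $n$ Strategies.

We write $[v]=vv^*$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Logarithms are to base 2. The letters $c,C$ denote positive absolute constants that may change from line to line. As in [L], the particles are called pennies.

**Definition 1.1.** A *protocol* of size $n\ge2$ consists of a unit vector $\psi\in\mathbb C^n\otimes\mathbb C^n$ and unitaries $U_a,V_b$ ($0\le a,b<n$), with $U_0=V_0=I$, such that the vectors
$$\psi_{ab}=(U_a\otimes V_b)\psi$$
are orthonormal. The players choose arbitrary unitaries $U,V$. The referee then selects row $a$ and column $b$ with probability $|\langle\psi_{ab},(U\otimes V)\psi\rangle|^2$.

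Orthonormality ensures that the *classical moves* $U_a,V_b$ reproduce the original game. A mixed strategy is a probability measure on the unitary group, and it matters only through the channel it induces. These channels form a compact convex set on which payoffs are affine. Hence equilibria exist and the minimax theorem applies.

**Definition 1.2.** The *bias* $\beta$ is the least $\varepsilon$ with the following property: in every equilibrium of every game with payoffs in $[0,1]$, each player earns at least the average of his $n^2$ payoffs minus $\varepsilon$.

Let $\operatorname{val}(X)$ be Player One's value in the quantum game with payoffs $(X,1-X)$, and let $\overline X$ be the average entry of $X$. An equilibrium payoff is at least the maximin payoff, with equality in constant-sum games. Therefore
$$\beta=\max_{X\in[0,1]^{n\times n}}|\operatorname{val}(X)-\overline X|.\tag{1.2.1}$$
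In particular, if in some game a player can secure his average plus $\varepsilon$, then $\beta\ge\varepsilon$.

**Definition 1.3.** A mixed strategy is *$\varepsilon$-scrambling* if it puts the outcome within total variation distance $\varepsilon$ of uniform, whatever quantum channel the opponent applies to his own penny. A protocol is *$\varepsilon$-fair* if both players have such strategies. This implies $\beta\le\varepsilon$.

**Definitions and Remarks 1.4.** Write the Schmidt decomposition as $\psi=\sum_i\sqrt{\lambda_i}\,u_i\otimes v_i$, with $\lambda_1\ge\dots\ge\lambda_n$. Put $\rho=\sum_i\lambda_i[v_i]$. The *Schmidt rank* is $k=\operatorname{rank}\rho$, and the *entropy* is $S=-\sum_i\lambda_i\log\lambda_i$. Our lower bound is expressed through
$$\kappa=\sum_i\min(1,n\lambda_i)\ \ge 1 .$$
For $n\ge4$,
$$\kappa\le k,\qquad \kappa-1\le n(1-\lambda_1),\qquad \kappa-1\le nS/\log n.\tag{1.4.1}$$
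The last inequality holds because $-\lambda\log\lambda\ge\min(1,n\lambda)(\log n)/n$ on $[0,1/2]$.

In the other direction, with $\delta=1-\lambda_1>0$ we have $S\le\delta\log(e/\delta)+\delta\log(k-1)$. Hence
$$k\le2m+1\ \text{ and }\ 1-\lambda_1\le \frac{2m}n\le1\quad\Longrightarrow\quad S\le\frac{2m}n\log(en).\tag{1.4.2}$$

## 2. Preliminary Results.

The projection onto column $b$ is $\Pi_b=\sum_a[\psi_{ab}]$. For an operator $\Delta$ on the first penny, put
$$E_b(\Delta)=\operatorname{tr}_1\big((\Delta\otimes I)\Pi_b\big).$$
If the pennies come back in a product state $\tau\otimes\sigma$, then column $b$ has probability $\operatorname{tr}(\sigma E_b(\tau))$.

**Lemma 2.1.** *The maps $E_b$ are positive, and*
$$E_b(\Delta)=V_bE_0(\Delta)V_b^*,\qquad\sum_bE_b(\Delta)=(\operatorname{tr}\Delta)I,\qquad\operatorname{tr}E_b(\Delta)=\operatorname{tr}\Delta.$$
*The operator $E_0(\Delta)$ is supported on the support of $\rho$. Taking the inverse on that support, for $\Delta\ge0$ we have*
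$$\operatorname{tr}\big(\rho^{-1}E_0(\Delta)\big)\le n\operatorname{tr}\Delta.\tag{2.1.1}$$
*If $\rho$ is invertible, equality holds for every $\Delta$.*

**Proof.** We have $\Pi_b=(I\otimes V_b)\Pi_0(I\otimes V_b^*)\ge0$ and $\sum_b\Pi_b=I$. Also $\Pi_0$ is supported on $\mathbb C^n\otimes\operatorname{supp}\rho$. This gives everything before (2.1.1). Finally, with $P=\sum_{i\le k}[u_i]$,
$$\operatorname{tr}\big(\rho^{-1}E_0(\Delta)\big)=\sum_a\langle\psi,(U_a^*\Delta U_a\otimes\rho^{-1})\psi\rangle=\sum_a\operatorname{tr}(PU_a^*\Delta U_a).\qquad\blacksquare$$

**Lemma 2.2.** *Let $1\le r\le n$ and $\delta=\sum_{i>r}\lambda_i$, and let $\sigma\le I/r$ be a density matrix. Player Two has a mixed strategy that turns $[\psi]$ into*
$$\Big(\sum_{i\le r}\lambda_i[u_i]\Big)\otimes\sigma+\delta\,\xi$$
*for some state $\xi$. The same holds with the players reversed.*

**Proof.** Since $0\le r\sigma\le I$ and $\operatorname{tr}(r\sigma)=r$, the operator $r\sigma$ is the mean of a random projection $P$ of rank $r$. The player draws $P$ and rotates the span of $v_1,\dots,v_r$ onto its range. He then applies independent Haar unitaries to that range and to its complement. $\blacksquare$

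**Definition 2.3.** A family of $m$ orthonormal bases $(e^x_b)_b$ of $\mathbb C^n$, indexed by $x$, is *$\eta$-flat* if every unit vector $\varphi$ satisfies
$$\sum_b\Big|\frac1m\sum_x|\langle e_b^x,\varphi\rangle|^2-\frac1n\Big|\le\eta.$$
Equivalently, $\|M_s\|\le\eta$ for all $s\in\{\pm1\}^n$, where
$$M_s=\sum_bs_b\Big(\frac1m\sum_x[e_b^x]-\frac In\Big).\tag{2.3.1}$$

Flatness is a relative of the uncertainty relations used for information locking in [HLSW] and [FHS]. We will verify it by their method of concentration and nets. The additional difficulty here is to fit flat bases inside a protocol.

**Lemma 2.4.** *Suppose there are $m$ orthonormal vectors $f_x$ and an $\eta$-flat family $(e_b^x)$ such that $(f_x^*\otimes I)\psi_{ab}$ equals $n^{-1/2}e^x_b$ up to a phase, for all $x,a,b$. Then Player One has an $(\eta+1-\lambda_1)$-scrambling strategy.*

**Proof.** He uses Lemma 2.2 with $r=1$ and $\sigma=\frac1m\sum_x[f_x]$. After the opponent's channel, the state is $\lambda_1\,\sigma\otimes\tau+(1-\lambda_1)\xi'$ for some states $\tau,\xi'$. In the state $\sigma\otimes\tau$, the outcome $(a,b)$ has probability $\frac1{nm}\sum_x\langle e_b^x,\tau e_b^x\rangle$. By flatness and convexity, this distribution is within $\eta$ of uniform. $\blacksquare$

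**2.5. Three quoted results.** Call a real random variable $Y$ *$v$-subgaussian* if $\mathbb E e^{u(Y-\mathbb EY)}\le e^{u^2v/2}$ for all real $u$. These parameters add over independent sums, and $\mathbb P(|Y-\mathbb EY|>u)\le2e^{-u^2/(2v)}$.

a) ([V], Chapter 5.) A $\Lambda$-Lipschitz function of a uniform unit vector in $\mathbb C^d$ is $C\Lambda^2/d$-subgaussian. A $\Lambda$-Lipschitz function of any number of independent uniform points on the unit circle is $C\Lambda^2$-subgaussian. Distances are Euclidean.

b) ([T].) For Hermitian $n\times n$ matrices $B_b$ and independent uniform signs $s_b$,
$$\mathbb P\Big(\Big\|\sum s_bB_b\Big\|\ge u\Big)\le2n\exp\Big(-\frac{u^2}{2\|\sum B_b^2\|}\Big).$$
Hence $\mathbb E\|\sum s_bB_b\|^2\le C\,\|\sum B_b^2\|\log n$.

c) ([BBW], Section 2 and Theorem 3.8.) Let $p$ be an odd prime and $\omega=e^{2\pi i/p}$. There is a function $g:\mathbb Z_p\to\mathbb C$, Björck's sequence, with $|g|=1$ and with the following properties. The quantity $\frac1p\sum_y g(x+y)\overline{g(y)}\omega^{ty}$ vanishes when $t=0$ and $x\ne0$. Its modulus is at most $2/\sqrt p+4/p$ whenever $(x,t)\ne(0,0)$.

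## 3. The Entanglement Cost.

**Theorem 3.1.** *There are absolute constants $c,C>0$ for which the following hold.*

*a) A protocol has $\beta=0$ if and only if all $\lambda_i$ equal $1/n$.*

*b) If $0<\varepsilon\le c$ and $n\ge\varepsilon^{-3}$, then every protocol of size $n$ with $\beta\le\varepsilon$ satisfies*
$$k\ge\frac c{\varepsilon^2},\qquad1-\lambda_1\ge\frac c{n\varepsilon^2},\qquad S\ge\frac{c\log n}{n\varepsilon^2}.$$

*c) For each $0<\varepsilon\le c$ there is a prime $p\le C\varepsilon^{-2}$ such that, for every multiple $n\ge C\varepsilon^{-3}$ of $p$, some $\varepsilon$-fair protocol of size $n$ satisfies*
$$k\le\frac C{\varepsilon^2},\qquad1-\lambda_1\le\frac C{n\varepsilon^2},\qquad S\le\frac{C\log n}{n\varepsilon^2}.$$

The three parts will follow from Theorems 3.2, 3.3 and 3.5.

**Theorem 3.2.** *The bias is zero if and only if $\rho=I/n$. For $n=2$ it equals $(\lambda_1-\lambda_2)^2/2$.*

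**Proof.** If $\rho=I/n$, a Haar-random move by either player produces the state $I/n^2$. No unitary changes this state, so $\beta=0$.

Suppose instead that $B=\rho-I/n\neq0$. If $\rho$ is invertible, put
$$R=\frac{\operatorname{tr}\rho^{-1}}nI-\rho^{-1},\qquad\theta=\frac{\operatorname{tr}\rho^{-1}}n-n.$$
Otherwise put $R=\sum_{i\le k}[v_i]-(k/n)I$ and $\theta=1-k/n$. In both cases $\operatorname{tr}R=0$ and $\theta>0$. By Lemma 2.1,
$$\operatorname{tr}(RE_0(\Delta))=\theta\operatorname{tr}\Delta\quad\text{for every }\Delta.\tag{3.2.1}$$

Let Player Two draw $V$ with density $1+\eta\operatorname{tr}(VBV^*R)$ relative to Haar measure, where $\eta>0$ is small. By Schur orthogonality for the adjoint representation, his channel is
$$Y\mapsto(\operatorname{tr}Y)I/n+\eta'\operatorname{tr}(BY)R,\qquad\eta'=\eta/(n^2-1).$$
After any strategy of Player One, the state therefore has the form $\tau\otimes I/n+\eta'\Delta\otimes R$. Here $\operatorname{tr}\tau=1$ and $\operatorname{tr}\Delta=\operatorname{tr}(B\rho)=\operatorname{tr}B^2$. By (3.2.1), column $0$ has probability $1/n+\eta'\theta\operatorname{tr}B^2$. The game that pays Player Two 1 in column $0$ and 0 elsewhere shows that $\beta>0$.

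Now let $n=2$ and $\lambda_1>\lambda_2$. For every state $\tau$, Lemma 2.1 forces the diagonal of $E_0(\tau)$ in the basis $v_1,v_2$ to be $(\lambda_1,\lambda_2)$. By randomizing the sign of $v_2$, Player Two produces the state $\sum_i\lambda_i[u_i]\otimes[v_i]$. Whatever Player One does, column $0$ then has probability
$$\lambda_1^2+\lambda_2^2=\tfrac12+\tfrac12(\lambda_1-\lambda_2)^2.$$
This is the lower bound on $\beta$.

Conversely, let Player One play a Haar unitary against $V$. The outcome $(a,b)$ has probability $\frac12\operatorname{tr}(V\rho V^*V_b\rho V_b^*)$, which is within $(\lambda_1-\lambda_2)^2/4$ of $1/4$. The distribution is thus within $(\lambda_1-\lambda_2)^2/2$ of uniform. The same holds with the players reversed. $\blacksquare$

So for two-by-two games, even a small bias requires nearly maximal entanglement. The next theorem gives the constraint on large games.

**Theorem 3.3.** *If $\kappa\le cn^{2/3}$, then $\beta\ge c/\sqrt\kappa$.*

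**Proof.** Since $\kappa\ge1$, by taking $c$ small we may assume that $n$ is large. We will find signs $s_b$ and a state $\sigma$ for the second penny that favors the columns with $s_b=1$, simultaneously against every state $\tau$ of the first penny. Write $E_b=E_b(\tau)$. These are density matrices with sum $I$. None of our choices will depend on $\tau$.

*Step 1: operators that correlate with $E_b$.* Let $L=\min(I,n\rho)$, so that $\operatorname{tr}L=\kappa$. On the support of $\rho$ we have $L^{-1}\le I+\rho^{-1}/n$. Thus (2.1.1) gives $\operatorname{tr}(L^{-1}E_0)\le2$, and Cauchy–Schwarz gives $\operatorname{tr}(LE_0)\ge1/2$.

Put $L_b=V_bLV_b^*$, and let $Q$ be the spectral projection of $\sum_bL_b$ for the interval $[0,8\kappa]$. That sum has trace $n\kappa$, so $\operatorname{tr}(I-Q)\le n/8$. The operators $A_b=QL_bQ$ satisfy
$$0\le A_b\le I,\qquad\operatorname{tr}A_b^2\le\kappa,\qquad\sum_bA_b^2\le8\kappa I.\tag{3.3.1}$$
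Moreover
$$\sum_b\|L_b^{1/2}E_b^{1/2}\|_2^2\ge\frac n2,\qquad\sum_b\|L_b^{1/2}(I-Q)E_b^{1/2}\|_2^2\le\operatorname{tr}(I-Q)\le\frac n8.$$
By the triangle inequality,
$$\sum_b\operatorname{tr}(A_bE_b)=\sum_b\|L_b^{1/2}QE_b^{1/2}\|_2^2\ge\frac n8.\tag{3.3.2}$$

*Step 2: the signs.* Put
$$t=\frac1{40\sqrt\kappa},\qquad T=\sum_bs_bA_b,\qquad T_b=T-s_bA_b,\qquad G_b=2tT_b+t^2T_b^2.$$
We claim that the signs can be chosen so that
$$\operatorname{tr}T^2\le4n\kappa,\qquad\Big|\sum_bs_b\Big|\le C\sqrt n,\qquad\|T\|^2\le C\kappa\log n,\tag{3.3.3}$$
$$\Big\|\sum_bs_bV_b^*G_bV_b\Big\|\le C\sqrt n\log^{3/2}n.\tag{3.3.4}$$
Choose them independently and uniformly. By (3.3.1), (2.5b) and Markov's inequality, the first inequality in (3.3.3) fails with probability at most $1/4$. For large $C$, each of the other two fails with probability at most $1/10$. It therefore suffices to prove (3.3.4) in expectation and then enlarge $C$.

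For this we use the standard device of decoupling by a random subset ([V], Chapter 6). Let $K$ be a uniformly random set of indices, independent of the signs. Put
$$T_K=\sum_{j\in K}s_jA_j,\qquad R_K=8tT_K+8t^2\Big(T_K^2-\sum_{j\in K}A_j^2\Big).$$
Comparing coefficients of monomials in the signs gives
$$G_b=t^2\sum_{j\ne b}A_j^2+\mathbb E_K\big(\mathbf 1_{b\notin K}R_K\big).$$
The first summand is deterministic and has norm at most 1. By (2.5b), it contributes at most $C\sqrt{n\log n}$ to the expected norm in (3.3.4).

For the second summand, condition on $K$ and on the signs in $K$. Then (2.5b) gives
$$\mathbb E\Big\|\sum_{b\notin K}s_bV_b^*R_KV_b\Big\|\le C\sqrt{n\log n}\,\|R_K\|.$$
Another application of (2.5b), with (3.3.1), gives $\mathbb E\|R_K\|\le C\log n$. This proves the claim. Fix such signs.

*Step 3: the state.* Let $Y=(I+tT)^2$. For each $b$,
$$s_bY=s_bI+s_bG_b+2tA_b+t^2(A_bT+TA_b)-t^2s_bA_b^2.$$
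Multiply by $E_b$, take traces, and sum over $b$. Since $E_b=V_bE_0V_b^*$ and $E_0$ is a density matrix, the first two terms are controlled by (3.3.3) and (3.3.4). The third contributes at least $tn/4$ by (3.3.2). For the fourth, Cauchy–Schwarz gives
$$\Big|\sum_b\operatorname{tr}(A_bTE_b)\Big|\le\Big(\sum_b\operatorname{tr}(A_b^2E_b)\Big)^{1/2}\Big(\sum_b\operatorname{tr}(T^2E_b)\Big)^{1/2}\le2n\sqrt\kappa.$$
The fifth contributes at most $t^2n$ in absolute value. Altogether,
$$\sum_bs_b\operatorname{tr}(YE_b)\ge\frac{tn}4-5t^2n\sqrt\kappa-C\sqrt n\log^{3/2}n\ge\frac{tn}{10}.$$
The last step uses $5t\sqrt\kappa=1/8$, $tn\ge n^{2/3}/40$, and the fact that $n$ is large.

Since $\|tT\|_2\le\sqrt n/20$, we have $n/2\le\operatorname{tr}Y\le2n$. By (3.3.3), for large $n$ the state $\sigma=Y/\operatorname{tr}Y$ satisfies $\|\sigma\|\le C(\log n)/n\le1/\kappa$, and
$$\sum_bs_b\Big(\operatorname{tr}(\sigma E_b(\tau))-\frac1n\Big)\ge\frac t{40}\quad\text{for every state }\tau.\tag{3.3.5}$$

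*Step 4: the game.* Let $r\geq 1$ be the number of $\lambda_i$ that are at least $1/n$. Then $r\le\kappa$ and $\delta=\sum_{i>r}\lambda_i\le\kappa/n$. Pay Player Two $(1+s_b)/2$ in column $b$, and let him use Lemma 2.2 with $\sigma$. Whatever Player One does, the final state is $(1-\delta)\tau\otimes\sigma+\delta\xi'$ for some states $\tau,\xi'$. By (3.3.5), Player Two secures his average plus at least
$$\frac1{3200\sqrt\kappa}-\frac\kappa n.$$
For small $c$ this is at least $1/(6400\sqrt\kappa)$. $\blacksquare$

We turn to the matching construction. Each penny will have a small subspace that the classical moves barely use. A player who returns his penny in that subspace causes the other penny to be measured in a random basis from a flat family.

Let $p$ be an odd prime, let $n=dp$ with $d\ge2$, and take $g,\omega$ from (2.5c). For $x,t\in\mathbb Z_p$ define
$$g_{x,t}=p^{-1/2}\sum_y\omega^{ty}g(x+y)\,|y\rangle\in\mathbb C^p.$$
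Fixing either index gives an orthonormal basis. The array is thus a quantum Latin square in the sense of [MV].

Identify $\mathbb C^n$ with $\mathbb C^d\otimes\mathbb C^p$. Label strategies by pairs $b=(j,t)$ with $0\le j<d$ and $t\in\mathbb Z_p$, writing $0$ for $(0,0)$. Let $f=d^{-1/2}(1,\dots,1)\in\mathbb C^d$. Given unitaries $w_{x,t}$ of $\mathbb C^d$ that fix $f$, put
$$e^x_{(j,t)}=w_{x,t}|j\rangle\otimes g_{x,t}.$$
For each $x$ these vectors form an orthonormal basis.

**Lemma 3.4.** *The $w_{x,t}$ can be chosen so that these $p$ bases are $C/\sqrt p$-flat.*

**Proof.** Fix a unit vector $\varphi$, and let $\tau$ be its reduced state on $\mathbb C^p$. Put $q_{x,t}=\langle g_{x,t},\tau g_{x,t}\rangle$, so that $\sum_xq_{x,t}=1$. We first show that
$$\sum_{x,t}q_{x,t}^2\le17.\tag{3.4.1}$$
For $\zeta=(x,t)$ let $(D_\zeta v)(y)=\omega^{ty}v(x+y)$, so that $g_\zeta=D_\zeta g_0$. The operators $D_\zeta/\sqrt p$ form an orthonormal basis of the $p\times p$ matrices. Also $D_z^*D_\zeta D_z=\chi_\zeta(z)D_\zeta$, where $\chi_\zeta$ runs through the characters of $\mathbb Z_p^2$. Thus
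$$q_z=\frac1p\sum_\zeta\operatorname{tr}(D_\zeta^*\tau)\,\langle g_0,D_\zeta g_0\rangle\,\chi_\zeta(z).$$
For $\zeta\ne0$ we have $|\langle g_0,D_\zeta g_0\rangle|\le4/\sqrt p$. This follows from (2.5c) when $p\ge5$ and is trivial when $p=3$. Parseval's identity now bounds $\sum_zq_z^2$ by $1+(16/p)\,p\operatorname{tr}\tau^2\le17$.

Choose the $w_{x,t}$ independently, Haar distributed on $f^\perp$. The vector $z_{x,t}=(w_{x,t}^*\otimes g_{x,t}^*)\varphi\in\mathbb C^d$ has squared length $q_{x,t}$. It is a fixed multiple of $f$ plus a uniform point on a sphere in $f^\perp$. Hence $\mathbb E|z_{x,t}(j)|^2=q_{x,t}/d$. For fixed signs $s$,
$$\langle\varphi,M_s\varphi\rangle=\sum_{x,t}\frac1p\sum_js_{(j,t)}\Big(|z_{x,t}(j)|^2-\frac{q_{x,t}}d\Big).$$
The terms indexed by $(x,t)$ are independent and centered. Each is a $(2q_{x,t}/p)$-Lipschitz function of a uniform unit vector in $f^\perp$. By (2.5a) and (3.4.1), the sum is $C/(np)$-subgaussian. It therefore exceeds $u/\sqrt p$ in absolute value with probability at most $2e^{-cu^2n}$.

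The unit sphere of $\mathbb C^n$ has a $1/4$-net with at most $9^{2n}$ points. The norm $\|M_s\|$ is at most twice the maximum of $|\langle\varphi,M_s\varphi\rangle|$ over this net. Take $u$ to be a large constant and apply a union bound over the net and the $2^n$ choices of $s$. $\blacksquare$

**Theorem 3.5.** *Let $p$ be an odd prime and $n=dp$ with $d\ge2$. There is a $(C/\sqrt p+2p/n)$-fair protocol of size $n$ with $k\le2p$ and $1-\lambda_1\le2p/n$.*

**Proof.** Take the bases from Lemma 3.4. Put $f_x=f\otimes|x\rangle$, and let $N$ be the orthogonal complement of these $p$ vectors. For $b=(j,t)$ we have
$$e_b^x=h_b^x+n^{-1/2}\sum_y\omega^{ty}g(x+y)f_y,\qquad h_b^x=w_{x,t}\big(|j\rangle-d^{-1/2}f\big)\otimes g_{x,t}\in N.\tag{3.5.1}$$
For $a=(i,r)$ and $b=(j,t)$, define
$$\begin{aligned}\psi_{ab}={}&h_a^0\otimes h_b^0+n^{-1/2}\sum_x\omega^{rx}f_x\otimes h_b^x+n^{-1/2}\sum_y\omega^{ty}h_a^y\otimes f_y\\&+n^{-1}\sum_{x,y}\omega^{rx+ty}g(x+y)\,f_x\otimes f_y.\end{aligned}\tag{3.5.2}$$

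*Orthonormality.* The vectors $o_b=h_b^0+n^{-1/2}\sum_y\omega^{ty}f_y$ form an orthonormal basis, because they arise from the $e_b^0$ by changing the phases of the $f_y$.

Let $W_x$ be the unitary sending each $e_b^0$ to $e_b^x$. By (3.5.1),
$$f_y=n^{-1/2}\,\overline{g(x+y)}\sum_{b=(j,t)}\omega^{-ty}e_b^x\quad\text{for every }x.$$
So $W_x$ sends $f_y$ to a multiple of itself. It therefore preserves $N$ and sends $h_b^0$ to $h_b^x$.

Let $J$ act as the identity on $N\otimes N$, as $I\otimes W_x$ on $f_x\otimes N$, as $W_y\otimes I$ on $N\otimes f_y$, and as the scalar $g(x+y)$ on $f_x\otimes f_y$. Then $J$ is unitary and $\psi_{ab}=J(o_a\otimes o_b)$.

*Classical moves.* For fixed $b$, the $p$ vectors $h_b^x$ are mutually orthogonal, since the $g_{x,t}$ are. They all have length $\sqrt{1-1/d}$. Hence there is a unitary $V_b$ with
$$V_bh_0^x=h_b^x,\qquad V_bf_y=\omega^{ty}f_y\qquad\text{for all }x,y.$$
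Take $V_0=I$ and $U_a=V_a$. Then (3.5.2) reads $\psi_{ab}=(U_a\otimes V_b)\psi_{00}$, so we have a protocol.

*Entanglement.* Each tensor factor of $\psi_{00}$ involves only the $2p$ vectors $f_x,h_0^x$, so $k\le2p$. The overlap of $\psi_{00}$ with the unit product vector along $h_0^0\otimes h_0^0$ is $1-1/d$. Thus $\lambda_1\ge(1-1/d)^2\ge1-2p/n$.

*Fairness.* By (3.5.1) and (3.5.2), $(f_x^*\otimes I)\psi_{ab}=n^{-1/2}\omega^{rx}e_b^x$. So Lemma 2.4 applies to Player One, and by symmetry to Player Two. $\blacksquare$

We can now assemble Theorem 3.1. Part a) is contained in Theorem 3.2.

Under the hypotheses of b), Theorem 3.3 gives $\kappa\ge c\min(n^{2/3},\varepsilon^{-2})=c\varepsilon^{-2}$. For small $\varepsilon$ this implies $\kappa-1\ge\kappa/2$, and (1.4.1) gives all three bounds.

For c), use Bertrand's postulate to choose an odd prime $p$ of order $\varepsilon^{-2}$ for which the term $C/\sqrt p$ in Theorem 3.5 is at most $\varepsilon/2$. The protocol is then $\varepsilon$-fair once $n\ge4p/\varepsilon$, and (1.4.2) bounds its entropy. $\blacksquare$

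## 4. Commuting Moves and Opting Out.

In [EWL] and [B] the classical moves commute, which Definition 1.1 does not require. Here we consider the basic commuting family.

From now on let $\omega=e^{2\pi i/n}$ and $Z|x\rangle=\omega^x|x\rangle$ for $x\in\mathbb Z_n$. A protocol is *cyclic* if
$$U_a=V_a=Z^a,\qquad\psi=\frac1n\sum_{x,y}H_{xy}|x\rangle\otimes|y\rangle,\qquad|H_{xy}|=1.$$
Every matrix $H$ of phases gives a protocol, with $k=\operatorname{rank}H$. We have
$$(\langle x|\otimes I)\psi_{ab}=n^{-1/2}\omega^{ax}e_b^x,\qquad\text{where now}\quad e_b^x=n^{-1/2}\sum_yH_{xy}\omega^{by}|y\rangle.\tag{4.0.1}$$
The next two theorems show that cyclic protocols with small bias can still have entropy tending to zero, but cannot have bounded Schmidt rank.

**Theorem 4.1.** *Let $0<\varepsilon\le1$, and let $n\geq 2$ satisfy $n\ge C\varepsilon^{-3}\log^3n$. There is an $\varepsilon$-fair cyclic protocol of size $n$ with*
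$$k\le\frac{C\log^3n}{\varepsilon^2},\qquad1-\lambda_1\le\frac{C\log^3n}{n\varepsilon^2},\qquad S\le\frac{C\log^4n}{n\varepsilon^2}.$$

**Proof.** Let $1\le m\le n/2$. Fill the first $m$ rows and the first $m$ columns of $H$ with independent uniform phases, and set the remaining entries equal to 1. Then $k\le2m+1$ and $\lambda_1\ge(1-m/n)^2$.

We will show that, with probability at least $0.9$, the bases (4.0.1) with $0\le x<m$ are $C\sqrt{(\log^3n)/m}$-flat. The same then holds for the transpose of $H$, so some $H$ has both properties. Lemma 2.4 and (1.4.2) finish the proof, with $m$ of order $\varepsilon^{-2}\log^3n$.

For $0\le\ell\le\log n$, let $\Xi_\ell$ be the set of vectors with at most $2^\ell$ nonzero entries, all lying in $2^{-\ell/2}\{\pm1,\pm i\}$. Then $|\Xi_\ell|\le(5n)^{2^\ell}$. For $\xi\in\Xi_\ell$ and $\xi'\in\Xi_{\ell'}$, put
$$\alpha_{xb}=\langle e_b^x,\xi\rangle,\qquad \alpha'_{xb}=\langle e_b^x,\xi'\rangle,\qquad\Gamma=\max_s|\langle\xi,M_s\xi'\rangle|.$$
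Thus
$$\Gamma\le\sum_b\Big|\frac1m\sum_{x<m}\overline{\alpha_{xb}}\,\alpha'_{xb}-\frac{\langle\xi,\xi'\rangle}n\Big|.$$
The vector $(\alpha_{xb})_b$ has length at most 1 and is a $2^{-\ell/2}$-Lipschitz function of row $x$ of $H$. We need two kinds of pairs.

Case I: $\ell=\ell'$. For fixed $b$, the products $\overline{\alpha_{xb}}\alpha'_{xb}$ are independent. They have mean $\langle\xi,\xi'\rangle/n$ and second absolute moment at most $2/n^2$. So $\mathbb E\Gamma\le\sqrt{2/m}$. Also $\Gamma$ is $2(m2^\ell)^{-1/2}$-Lipschitz in $H$.

Case II: $\ell>\ell'$ and the supports are disjoint. Condition on the columns of $H$ in the support of $\xi'$. This fixes every $\alpha'_{xb}$, while $\alpha_{xb}$ is centered with variance at most $1/n$. So
$$\mathbb E\Gamma\le\frac1m\sum_b\Big(\frac1n\sum_x|\alpha'_{xb}|^2\Big)^{1/2}\le m^{-1/2}.$$
Also $\Gamma$ is $(m2^\ell)^{-1/2}$-Lipschitz in the remaining phases.

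In both cases (2.5a) gives $\mathbb P(\Gamma>\sqrt{2/m}+u)\le2e^{-cu^2m2^\ell}$. By a union bound, with probability at least $0.9$ all these pairs satisfy $\Gamma\le C\sqrt{(\log n)/m}$.

Now let $\varphi$ be any unit vector. Order its coordinates by decreasing modulus, and split it into pieces $\varphi_0,\varphi_1,\dots$ on consecutive blocks of sizes $1,2,4,\dots$, the last possibly incomplete. For $\ell\ge1$, the entries of $\varphi_\ell$ have modulus at most $2^{-(\ell-1)/2}\|\varphi_{\ell-1}\|$. Put $\gamma_0=2$ and $\gamma_\ell=2\|\varphi_{\ell-1}\|$. Then $\varphi_\ell$ is $\gamma_\ell$ times a convex combination of members of $\Xi_\ell$ supported in block $\ell$. Since $\sum\gamma_\ell^2\le8$,
$$|\langle\varphi,M_s\varphi\rangle|\le C\Big(\sum_\ell\gamma_\ell\Big)^2\sqrt{\frac{\log n}m}\le C\sqrt{\frac{\log^3n}m}.\qquad\blacksquare$$

**Theorem 4.2.** *A cyclic protocol with $\beta<1/8$ has $k\ge\frac1{16}\log n$.*

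**Proof.** Suppose that $n>2^{16k}$, so that $n>6k\cdot81^{2k}$. The columns of $H$ lie in the unit ball, for the supremum norm, of a space of real dimension $2k$. That ball can be covered by $81^k$ balls of radius $1/4$. Hence there is a set $B$ of at least $n/81^k$ indices whose columns differ entrywise by at most $1/2$.

Since $|B|(|B|-1)\ge3kn$, there is a nonzero $d\in\mathbb Z_n$ such that $y,y+d\in B$ for at least $3k$ values of $y$. Among these we can choose $k$ disjoint pairs $\{y,y+d\}$. Let $\sigma$ be the uniform mixture of the corresponding vectors $(|y\rangle+|y+d\rangle)/\sqrt2$.

By Lemma 2.2 with $r=k$, Player Two can ensure that the final state has the form $\tau\otimes\sigma$. By (4.0.1), $E_b(\tau)=\sum_x\tau_{xx}[e_b^x]$. So column $b$ has probability
$$\frac{1+\operatorname{Re}(z\omega^{bd})}n,$$
where $z$ is a weighted average of the numbers $\overline{H_{xy}}H_{x,y+d}$ over all $x$ and the chosen $y$. In particular $\operatorname{Re}z\ge1/2$.

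Pay Player Two $(1+\operatorname{Re}\omega^{bd})/2$ in column $b$. His average payoff is $1/2$, and he secures at least $1/2+(\operatorname{Re}z)/4\ge5/8$. Thus $\beta\ge1/8$. $\blacksquare$

**4.3. Remarks on Opting Out.** Landsburg used the average-payoff guarantee to show that no player gains at equilibrium by substituting an unentangled penny ([L], 4.2). This conclusion also holds approximately in our protocols.

If Player One substitutes a penny in the state $\sigma$, the pair is in the state $\sigma\otimes\rho$ before his opponent moves. The legal strategy of Lemma 2.2, with $r=1$, produces a state that has the part $\lambda_1\,\sigma\otimes[v_1]$ in common with this one. So at any equilibrium of any protocol, substitution gains at most $1-\lambda_1$. For the protocols of Theorem 3.1c), this is at most $C/(n\varepsilon^2)$.

**4.4. Remarks on Counterstrategies.** At maximal entanglement, a player who knows his opponent's move can bring about any outcome he likes ([BH], [L], [B]). Unlike the average-payoff guarantee, this property remains expensive when errors are allowed.

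Suppose that, against some fixed move, Player Two can produce each of the $n^2$ outcomes with probability at least $1-\varepsilon$. The $n^2$ resulting states share the same reduced state on the first penny, so their average has entropy at most $S+\log n$. The inequalities of Holevo and Fano give
$$S\ge(1-2\varepsilon)\log n-1.$$
For a fixed small error, then, counterstrategies need entropy of order $\log n$, whereas by Theorem 4.1 the average-payoff guarantee needs only $o(1)$.
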